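# A Short Proof of the Nonincrease Criterion for Scalar Functions Along Solutions to Constrained Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maghenem, Melis, and Sanfelice used proximal normals to characterize the lower semicontinuous functions that do not increase along the solutions to a differential inclusion constrained to a set $C$. This paper gives a short, self-contained proof of their theorem. Necessity follows from an Euler scheme, and sufficiency from minimizing one penalized function. No selection theorem, invariance theorem, or Gronwall argument is used. For closed $C$, the theorem is proved exactly as stated. For arbitrary $C$, we show that both of its implications are false, and we prove both under a hypothesis that the original argument uses tacitly.

**Keywords:** Differential inclusions; State constraints; Proximal normals; Penalization.

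## 1 Introduction

### 1.1 Background

Lyapunov and barrier methods require deciding, without computing solutions, whether a function $B:\mathbb R^n\to\mathbb R$ can increase along a solution. For an unconstrained Lipschitz differential inclusion and a lower semicontinuous $B$, an inequality on proximal subgradients settles the question [2, Chapter 4, Theorem 6.3]. The flows of hybrid systems [4], however, have the constrained form

$$\mathcal H_f:\qquad \dot x\in F(x),\qquad x\in C\subset\mathbb R^n. \tag{1}$$

For such systems, the criterion is the main theorem of Maghenem, Melis, and Sanfelice [1, Theorem 1], recalled in Section 3.

### 1.2 Motivation

The proof in [1] first recasts the question as the invariance of part of the epigraph of $B$ under a system in $\mathbb R^{n+1}$. For necessity, it combines Michael's selection theorem with the viability theorem. For sufficiency, it estimates a Dini derivative of the distance to the epigraph, splits into cases according to where the nearest point lies, and concludes by a Gronwall argument. Passing from normals to subgradients takes a further theorem on the approximation of horizontal normals. Of all these ingredients, only the existence of solutions turns out to be needed, and it can be proved in a few lines.

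### 1.3 Contributions

- **Necessity.** We restrict the velocities of an Euler scheme to a small ball around the direction being tested. No selection has to be extended.
- **Sufficiency.** If $B$ increases along a solution $\phi$, we minimize $B(x)-\epsilon t+ke^{-2Lt}|\phi(t)-x|^2$ for one large $k$. Minimality in $x$ and minimality in $t$ contradict each other. Horizontal normals never occur, so a subgradient form of the theorem follows at no cost.
- **Nonclosed constraints.** The statement in [1] allows any set $C$, and two examples show that it fails in that generality. We identify the missing hypothesis, (M0) below, which is automatic when $C$ is closed.

Beyond elementary compactness, the proof uses only the Arzelà–Ascoli theorem and the fundamental theorem of calculus for absolutely continuous functions.

**Notations and preliminaries.** The closed unit ball is $\mathbb B$, and $|x|_K$ is the distance from $x$ to $K$. As in [1], the contingent cone and the set of proximal normals are

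$$T_K(x):=\Big\{v:\liminf_{h\to0^+}\frac{|x+hv|_K}{h}=0\Big\},\qquad N^P_K(x):=\{\xi:\ |x+r\xi|_K=r|\xi|\text{ for some }r>0\}.$$

A set-valued map $F$ is *upper semicontinuous* if, given $x$ and $\epsilon>0$, we have $F(y)\subset F(x)+\epsilon\mathbb B$ for $y$ near $x$. It is *lower semicontinuous* if, given $v\in F(x)$ and $\epsilon>0$, the set $F(y)$ meets $v+\epsilon\mathbb B$ for $y$ near $x$. It is *continuous* if it is both. It is *locally Lipschitz* if each compact set $K$ admits $L>0$ with $F(y)\subset F(x)+L|x-y|\mathbb B$ for all $x,y\in K$. A locally Lipschitz map is either nowhere empty or everywhere empty, and we discard the vacuous second case.

## 2 Constrained Differential Inclusions

We use the framework of [1].

**Definition 1.** A *solution* to $\mathcal H_f=(C,F)$ is a locally absolutely continuous function $\phi$, defined on an interval $\operatorname{dom}\phi\subset[0,\infty)$ containing $0$, such that $\phi(0)\in\operatorname{cl}(C)$, $\phi(t)\in C$ on the interior of $\operatorname{dom}\phi$, and $\dot\phi(t)\in F(\phi(t))$ almost everywhere. It is *nontrivial* if $\operatorname{dom}\phi\ne\{0\}$.

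**Assumption 1.** The map $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has compact convex values and is upper semicontinuous.

Let $\tilde C$ be the set of initial points of nontrivial solutions. Shifting time shows that every solution satisfies $\phi(t)\in\tilde C$ for $0\le t<\sup\operatorname{dom}\phi$. We abbreviate

$$F_C(x):=F(x)\cap T_C(x),$$

so that $F_C=F$ on $\operatorname{int}(C)$.

## 3 Problem Statement and Existing Solutions

The property to be characterized is the following.

$(\star)$ For each solution $\phi$ to $\mathcal H_f$, the function $B\circ\phi$ is nonincreasing.

### 3.1 The Criterion

Let $S:=\{(x,r): x\in C,\ r\ge B(x)\}$. The condition proposed in [1] is

$$\langle\zeta,v\rangle\le0\qquad\forall(\zeta,\alpha)\in N^P_S(x,B(x)),\quad\forall v\in F_C(x),\quad\forall x\in\tilde C. \tag{2}$$

It comes with two hypotheses on the boundary of $C$.

**(M1)** Whenever $x_o\in\partial C\cap\tilde C$ and $v_o\in F_C(x_o)$, the map $F_C$ has a continuous selection, defined on a neighborhood of $x_o$ in $\partial C$, whose value at $x_o$ is $v_o$.

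**(M2)** Every $x_o\in\partial C\cap\tilde C$ has a neighborhood in $\partial C$ on which $F(x)\subset T_C(x)$.

For $B$ lower semicontinuous and $F$ continuous and satisfying Assumption 1, [1, Theorem 1] makes two assertions. First, $(\star)$ and (M1) imply (2). Second, if $F$ is locally Lipschitz, (2) and (M2) imply $(\star)$.

We use proximal normals in their familiar inequality form. With $z=(x,B(x))$, condition (2) is unchanged if the requirement $\xi=(\zeta,\alpha)\in N_S^P(z)$ is replaced by

$$\exists\sigma>0:\qquad\langle\xi,s-z\rangle\le\sigma|s-z|^2\quad\text{for all }s\in S\text{ near }z. \tag{3}$$

This is verified in the appendix.

### 3.2 Existing Techniques

The proof in [1] adapts the invariance proofs in [3, Theorem 5.3.4] and [2, Chapter 4, Theorem 3.8]. We know of no other proof of the constrained theorem. Recent work on related systems also goes through the epigraph and treats horizontal normals separately [5].

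The devices used below have earlier sources. Lemma 1 is a form of the viability theorem of Nagumo [6] and Haddad [7], and its proof is the proximal aiming construction of Clarke, Ledyaev, Stern, and Wolenski [2, 8]. Minimizing with a quadratic penalty is the doubling of variables from the theory of viscosity solutions [9]. The exponential weight comes from the inf-convolutions used in the Barron–Jensen theory of Hamilton–Jacobi equations [10, 11, 12]; see [13, Lemma 3.2] for an explicit formula. Our contribution is to apply this penalty directly along a constrained solution, and to let one existence lemma serve both implications.

## 4 Challenges When $C$ is Not Closed

In both examples of this section,

$$C:=(\mathbb R\times\{0\})\cup\mathbb Q^2,$$

and $F$ is a constant map whose vectors all have first component $1$. Since $C$ is dense, $T_C\equiv\mathbb R^2$, so (M1) and (M2) hold. Along a nontrivial solution, $\phi_1(t)=\phi_1(0)+t$ is irrational for a dense set of times, which forces $\phi_2\equiv0$. Thus nontrivial solutions stay on the horizontal axis, and in both examples $\tilde C$ is that axis.

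**Example 1 (necessity fails).** Let $F\equiv\{1\}\times[-1,1]$ and $B(x):=x_2$. Since $B$ vanishes on the axis, $(\star)$ holds. The set $S$ contains the origin and lies in the half-space $\{r\ge x_2\}$, so $(0,1,-1)\in N_S^P(0)$. Hence (2) fails at $x=0$ with $v=(1,1)$. $\square$

**Example 2 (sufficiency fails).** Let $F\equiv\{(1,0)\}$ and $B(x):=x_1-|x_2|$. Then $\operatorname{cl}(S)$ is the union of the two half-spaces $\{r\ge x_1\pm x_2\}$. For $x\in\tilde C$, the point $(x,B(x))$ lies on the boundary of both. A nonzero proximal normal there would be a positive multiple of both $(1,1,-1)$ and $(1,-1,-1)$, so none exists and (2) holds. However, $B(\phi(t))=t$ along the solution $\phi(t)=(t,0)$. $\square$

The source of the trouble is that tangency conditions only produce solutions in $\operatorname{cl}(C)$. Both halves of the proof in [1] treat these as solutions to $\mathcal H_f$. We make that step a hypothesis.

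**(M0)** Every point of $\tilde C$ has a neighborhood $U$ such that each nontrivial solution to $(\operatorname{cl}(C),F)$ starting in $U$ lies in $C$ for all small $t>0$.

**Hypothesis (M0) holds automatically when $C$ is closed**, and also when $\tilde C\subset\operatorname{int}(C)$. It still allows solutions to start outside $C$, as for the falling ball $F(x)=\{(x_2,-1)\}$ with $C=\{x_1>0\}$.

## 5 Main Results

### 5.1 When $B$ is Lower Semicontinuous

We first construct solutions whose mean velocity lies in a prescribed ball.

**Lemma 1.** *Let Assumption 1 hold and let $x_o\in\operatorname{cl}(C)$. Suppose that a closed ball $V$ meets $F_C(y)$ for all $y\in\operatorname{cl}(C)$ near $x_o$. Then $(\operatorname{cl}(C),F)$ has a nontrivial solution $\phi$ with $\phi(t)\in x_o+tV$ for all $t\in\operatorname{dom}\phi$.*

*Proof.* Choose $M,T>0$ such that $V\subset M\mathbb B$ and the hypothesis holds for $|y-x_o|\le2MT$. Let $h=T/N$ with $N\in\mathbb N$. Starting from $x_0=x_o$, for $i=0,\dots,N$, pick

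$$y_i\in\operatorname{cl}(C)\text{ nearest to }x_i,\qquad v_i\in V\cap F_C(y_i),\qquad x_{i+1}:=x_i+hv_i.$$

This is possible because $|y_i-x_o|\le2|x_i-x_o|\le2MT$. Since $y_i$ minimizes $|x_i-\cdot|^2$ on $\operatorname{cl}(C)$ and $v_i\in T_C(y_i)$, we have $\langle x_i-y_i,v_i\rangle\le0$. Therefore

$$|x_{i+1}-y_{i+1}|^2\le|x_i+hv_i-y_i|^2\le|x_i-y_i|^2+M^2h^2,$$

and so $|x_i-y_i|^2\le M^2Th$ for all $i\le N$.

The piecewise affine functions $\phi_h$ with $\phi_h(ih)=x_i$ are $M$-Lipschitz, and $\phi_h(t)\in x_o+tV$ by convexity. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,T]$, as $h\to0$, to a Lipschitz function $\phi$ with $\phi(t)\in\operatorname{cl}(C)\cap(x_o+tV)$.

Fix $t<T$ at which $\dot\phi(t)$ exists, and fix $\epsilon>0$. The points $y_i$ used on $[t,t+s]$ lie within $Ms+o(1)$ of $\phi(t)$ as $h\to0$ along the subsequence. By upper semicontinuity, for small $s$ and $h$, the corresponding $v_i$ lie in the compact convex set $F(\phi(t))+\epsilon\mathbb B$. So does their average $(\phi_h(t+s)-\phi_h(t))/s$. Letting $h$, $s$, and $\epsilon$ tend to $0$, in this order, gives $\dot\phi(t)\in F(\phi(t))$. $\blacksquare$

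**Theorem 1.** *Let $F$ be continuous and satisfy Assumption 1, and let $B:\mathbb R^n\to\mathbb R$ be lower semicontinuous. Suppose that $C$ is closed or, more generally, that (M0) holds.*

1. *If (M1) holds, then $(\star)\Rightarrow(2)$.*
2. *If $F$ is locally Lipschitz and (M2) holds, then $(2)\Rightarrow(\star)$.*

*In particular, $(\star)\Leftrightarrow(2)$ for a locally Lipschitz $F$ satisfying (M1) and (M2).*

*Proof of item 1.* Let $x_o\in\tilde C$ and $v_o\in F_C(x_o)$, and let $(\zeta,\alpha)$ satisfy (3) at $(x_o,B(x_o))$. For $\epsilon>0$, the ball $V:=v_o+\epsilon\mathbb B$ meets $F_C(y)$ for all $y\in\operatorname{cl}(C)$ near $x_o$. This follows from (M1) for $y\in\partial C$, and from the lower semicontinuity of $F$ for $y\in\operatorname{int}(C)$.

By Lemma 1 and (M0), $\mathcal H_f$ has a solution from $x_o$ with $\phi(t)\in C\cap(x_o+tV)$ for small $t>0$. By $(\star)$, $(\phi(t),B(x_o))\in S$. Hence (3) gives, for small $t>0$,

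$$t\big(\langle\zeta,v_o\rangle-\epsilon|\zeta|\big)\le\langle\zeta,\phi(t)-x_o\rangle\le\sigma t^2(|v_o|+\epsilon)^2.$$

Dividing by $t$, and letting $t\to0$ and then $\epsilon\to0$, yields $\langle\zeta,v_o\rangle\le0$.

*Proof of item 2.* By (M2), $F_C=F$ on a relatively open subset of $\operatorname{cl}(C)$ containing $\tilde C$. Lemma 1 applies at each point of this subset, with $V$ a large ball. In view of (M0), $\tilde C$ is therefore open relative to $\operatorname{cl}(C)$.

Suppose that $(\star)$ fails. After a time shift, there are a solution $\phi$ and numbers $b,\epsilon>0$ with

$$B(\phi(b))>B(\phi(0))+\epsilon b.$$

By lower semicontinuity, this inequality survives a slight decrease of $b$, so we may assume that $\phi([0,b])\subset\tilde C$. Choose $\rho>0$ so small that

$$K:=\operatorname{cl}(C)\cap\big(\phi([0,b])+\rho\mathbb B\big)\subset\tilde C\qquad\text{and}\qquad B>B(\phi(0))+\epsilon b\ \text{ on }\phi(b)+\rho\mathbb B.$$

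Let $L$ be a Lipschitz constant of $F$ on the compact set $K$, and take $k>0$ with $ke^{-2Lb}\rho^2>B(\phi(0))+\epsilon b-\min_KB$. Let $(\tau,y)$ minimize the lower semicontinuous function

$$\Phi(t,x):=B(x)-\epsilon t+ke^{-2Lt}|\phi(t)-x|^2\qquad\text{on }[0,b]\times K.$$

Since $\Phi(\tau,y)\le\Phi(0,\phi(0))=B(\phi(0))$, the choice of $k$ gives $|\phi(\tau)-y|<\rho$. The choice of $\rho$ then gives $\tau<b$.

*Varying $x$.* Put $\sigma:=ke^{-2L\tau}$ and $\zeta:=2\sigma(\phi(\tau)-y)$. All points of $\operatorname{cl}(C)$ near $y$ belong to $K$, so expanding $\Phi(\tau,x)\ge\Phi(\tau,y)$ gives

$$B(x)\ge B(y)+\langle\zeta,x-y\rangle-\sigma|x-y|^2\qquad\text{for all }x\in\operatorname{cl}(C)\text{ near }y. \tag{4}$$

Thus $(\zeta,-1)$ satisfies (3) at $(y,B(y))$. Since $y\in\tilde C$ and $F_C(y)=F(y)$, condition (2) shows that the continuous function

$$g(t):=\max_{v\in F(y)}\langle\phi(t)-y,v\rangle$$

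satisfies $g(\tau)\le0$.

*Varying $t$.* For almost all $t\in[0,b]$, we have $\dot\phi(t)\in F(y)+L|\phi(t)-y|\mathbb B$, and hence

$$\frac{d}{dt}\Phi(t,y)=-\epsilon+2ke^{-2Lt}\Big(\langle\phi(t)-y,\dot\phi(t)\rangle-L|\phi(t)-y|^2\Big)\le-\epsilon+2ke^{-2Lt}g(t).$$

The right-hand side is negative near $\tau$. Since $\Phi(\cdot,y)$ is absolutely continuous and $\tau<b$, we get $\Phi(t,y)<\Phi(\tau,y)$ for $t$ slightly larger than $\tau$. This contradicts minimality. $\blacksquare$

**Remark 1.** Some existence argument such as Lemma 1 is unavoidable, because item 1 itself produces solutions. Let $C$ be closed, let $w$ be a continuous vector field with $w(x)\in T_C(x)$ on $C$, and let $x_o\in C$ satisfy $w(x_o)\neq0$. Take $F(x):=[0,1]\,w(x)$, and let $B$ equal $0$ at $x_o$ and $1$ elsewhere. Then (M1) holds, while the normal $(w(x_o),0)$ violates (2). By item 1, some solution leaves $x_o$ and stays in $C$.

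The proof also gives a sharper form of the equivalence. Call $\zeta$ a *proximal subgradient of $B$ at $y$ relative to $\operatorname{cl}(C)$* if (4) holds for some $\sigma>0$.

**Corollary 1.** *In the setting of Theorem 1, let $F$ be locally Lipschitz and let (M2) hold. Then $(\star)$, (2), and the following condition are equivalent: $\langle\zeta,v\rangle\le0$ whenever $y\in\tilde C$, $v\in F(y)$, and $\zeta$ is a proximal subgradient of $B$ at $y$ relative to $\operatorname{cl}(C)$.*

*Proof.* Under (M2), $F_C=F$ near $\tilde C$ in $\operatorname{cl}(C)$. The lower semicontinuity of $F$ can therefore replace (M1) in the proof of item 1, so $(\star)$ implies (2). Next, (2) implies the new condition, because (4) implies (3) for $(\zeta,-1)$. Finally, the proof of item 2 uses only the new condition. $\blacksquare$

For $C=\mathbb R^n$, this is the unconstrained criterion mentioned in Section 1.1.

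### 5.2 When $B$ is Locally Lipschitz

For completeness, we also derive the companion result [1, Theorem 3]. We use two standard facts about the Clarke gradient $\partial_CB$ of a locally Lipschitz function [2, Chapter 2]. First,

$$\limsup_{t\to0^+}\frac{B(x+tv)-B(x)}{t}\le\max_{\eta\in\partial_CB(x)}\langle\eta,v\rangle. \tag{5}$$

Second, equality holds in (5) when $B$ is regular. The function $B$ is called *nonpathological* if, for every absolutely continuous $\phi$ and almost every $t$, the map $\eta\mapsto\langle\eta,\dot\phi(t)\rangle$ is constant on $\partial_CB(\phi(t))$. The condition to be considered is

$$\langle\eta,v\rangle\le0\qquad\forall\eta\in\partial_CB(x),\quad\forall v\in F_C(x),\quad\forall x\in\tilde C. \tag{6}$$

**Theorem 2.** *Let Assumption 1 hold and let $B$ be locally Lipschitz.*

1. *For any $C$, $(6)\Rightarrow(\star)$. If $B$ is nonpathological, it suffices to impose (6) on those $v$ for which $\langle\cdot,v\rangle$ is constant on $\partial_CB(x)$.*
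2. *If $F$ is continuous, $B$ is regular, and (M0) and (M1) hold, then $(\star)\Leftrightarrow(6)$.*

*Proof.* Item 1 is the classical chain-rule argument; see [14, 15]. For a nontrivial solution $\phi$, the function $B\circ\phi$ is locally absolutely continuous. At almost every $t$, it is differentiable, $x:=\phi(t)\in\tilde C$, and $v:=\dot\phi(t)\in F_C(x)$. Since $B$ is locally Lipschitz, the derivative equals the left-hand side of (5), which is nonpositive by (6). If $B$ is nonpathological, $v$ belongs to the restricted class for almost every $t$.

For item 2, assume $(\star)$ and take $x_o$, $v_o$, $\epsilon$, and $\phi$ as in the proof of Theorem 1, item 1. If $\ell$ is a Lipschitz constant of $B$ near $x_o$, then for small $t>0$,

$$B(x_o+tv_o)\le B(\phi(t))+\ell\epsilon t\le B(x_o)+\ell\epsilon t.$$

As $\epsilon$ is arbitrary, equality in (5) gives (6). $\blacksquare$

Example 1 shows that (M0) cannot be omitted from item 2, even for linear $B$.

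## 6 Conclusion

The nonincrease criterion for constrained differential inclusions follows from one Euler scheme and one minimization. For closed constraint sets, this proves the theorem of [1] under its original hypotheses and shows that horizontal normals need not be tested. For other sets, the same proof works under (M0), and neither implication survives if that hypothesis is simply dropped.

## A Supporting Results

**Lemma 2.** *Condition (2) holds if and only if $\langle\zeta,v\rangle\le0$ whenever $x\in\tilde C$, $v\in F_C(x)$, and $\xi=(\zeta,\alpha)$ satisfies (3) at $z=(x,B(x))$.*

*Proof.* We may assume $\xi\neq0$. The open ball with center $z+r\xi$ and radius $r|\xi|$ is

$$\{s:\ |s-z|^2<2r\langle\xi,s-z\rangle\},$$

and it shrinks to $z$ as $r\to0$. Hence (3) holds if and only if $|z+r\xi|_S\ge r|\xi|$ for some $r>0$. So every proximal normal satisfies (3), and the converse is true when $z\in\operatorname{cl}(S)$. This completes the proof for closed $C$.

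It remains to assume (2) and consider $z\notin\operatorname{cl}(S)$. Let $v\in F_C(x)$ and $\xi':=(v,1)$. Since $S$ contains an upward vertical half-line, it contains a point $s$ with $\langle\xi',s-z\rangle>0$. The continuous function $r\mapsto|z+r\xi'|_S-r|\xi'|$ is therefore negative for large $r$, and it is positive at $r=0$. Thus $\xi'\in N_S^P(z)$, and (2) forces $v=0$. The required inequality is then trivial. $\blacksquare$

## References

[1] M. Maghenem, A. Melis, and R. G. Sanfelice. Necessary and sufficient conditions for the nonincrease of scalar functions along solutions to constrained differential inclusions. *ESAIM: COCV*, 28:13, 2022. Statement numbers refer to arXiv:2201.13110.

[2] F. H. Clarke, Y. S. Ledyaev, R. J. Stern, and P. R. Wolenski. *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[3] J.-P. Aubin. *Viability Theory*. Birkhäuser, 1991.

[4] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

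[5] H. Saoud, M. Théra, and M. N. Dao. Geometric stability analysis for differential inclusions governed by maximally monotone operators. arXiv:2507.13000, 2025.

[6] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan*, 24:551–559, 1942.

[7] G. Haddad. Monotone trajectories of differential inclusions and functional differential inclusions with memory. *Israel J. Math.*, 39:83–100, 1981.

[8] F. H. Clarke, Y. S. Ledyaev, R. J. Stern, and P. R. Wolenski. Qualitative properties of trajectories of control systems: a survey. *J. Dynam. Control Systems*, 1:1–48, 1995.

[9] M. G. Crandall and P.-L. Lions. Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.*, 277:1–42, 1983.

[10] E. N. Barron and R. Jensen. Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. Partial Differential Equations*, 15:1713–1742, 1990.

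[11] G. Barles. Discontinuous viscosity solutions of first-order Hamilton–Jacobi equations: a guided visit. *Nonlinear Anal.*, 20:1123–1134, 1993.

[12] O. Ley. Lower-bound gradient estimates for first-order Hamilton–Jacobi equations and applications to the regularity of propagating fronts. *Adv. Differential Equations*, 6(5):547–576, 2001.

[13] K. Hirose. Lower gradient estimates for viscosity solutions to first-order Hamilton–Jacobi equations depending on the unknown function. arXiv:2407.04288, 2024.

[14] A. Bacciotti and F. Ceragioli. Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions. *ESAIM: COCV*, 4:361–376, 1999.

[15] R. G. Sanfelice, R. Goebel, and A. R. Teel. Invariance principles for hybrid systems with connections to detectability and asymptotic stability. *IEEE Trans. Automat. Control*, 52(12):2282–2297, 2007.
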